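# A Short Proof That Lazy Inference in Multiply Sectioned Bayesian Networks Is Exact

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xiang, Jensen and Chen gave two methods of lazy inference in multiply sectioned Bayesian networks, one on double-linked junction forests and one on linked junction forests, and showed by different arguments that each is exact. We derive both theorems from one elementary proposition about shrinking a junction tree. As in the original statements, the variables are finite and the network has been compiled into the run time structure concerned. In the double-linked case we read the compilation as producing one tree per linkage. The proof needs no elimination orders, conditional independence or external theorem on propagation. It applies to arbitrary nonnegative potentials, and so covers observations and zero denominators.**

## I. INTRODUCTION

A multiply sectioned Bayesian network (MSBN) [10] divides a probabilistic model among agents arranged in a tree. Lazy propagation [2] saves space by keeping potentials in factored form. Xiang, Jensen and Chen [9] combined these ideas in two ways. Lazy inference with a *double-linked junction forest* (DLJF) computes each outgoing message in a structure of its own. Lazy inference with a *linked junction forest* (LJF) uses one junction tree (JT) per agent and divides out duplicated information. Their main result is that, under either method, communication leaves every agent with the marginal of the joint distribution on its own variables [9, Theorems 2 and 3]. The DLJF theorem had been stated without proof in [8].

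The proofs in [9], which are the simplest we know of, follow separate routes. The first matches the potentials sent by an agent against those of an auxiliary propagation, through a suitable elimination order. The second rests on a propagation theorem from [3], on properties of linkage trees from [7], and on an induction over agents.

We use two moves on a JT instead: sum out a variable confined to one cluster, and merge a cluster into a neighbor that contains it. Passing a message is a sequence of these moves, both within an agent and between agents. The construction of a linkage tree is another such sequence. Lazy division produces exactly the factor that undoes the removal of a leaf. One proposition therefore serves for all these steps.

The ingredients are classical. The moves are those of Graham reduction of acyclic hypergraphs (see [5]). Justifying message passing by leaf removal is due to Shenoy and Shafer [4, Proposition 3.1], and [9] applies that idea to agents. Xiang [6], [7] defines linkage trees by the two moves, and notes in [6] that removing a variable corresponds to marginalization. Proposition 1(c) below is the familiar cluster-over-separator formula (see [1]). Our contribution is the shorter derivation of the two theorems, with all these ingredients proved along the way.

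Section II fixes notation and states the goal. Section III proves the proposition. Sections IV and V apply it to the two methods, and Section VI compares the proofs with the earlier ones.

## II. OVERVIEW OF MSBNS AND LAZY COMMUNICATION

All variables have finitely many states. A *potential on* $X$ is a nonnegative real function of the configurations of $X$. It may also be regarded as a potential on any superset of $X$. For $f$ on $X$ and $Y\subseteq X$, write $f^{\downarrow Y}=\sum_{X\setminus Y}f$. If $f$ is on $X$ and $g$ is on any set $Y$, the distributive law gives

$$(fg)^{\downarrow Y}=f^{\downarrow X\cap Y}\,g. \tag{1}$$

Lazy methods store lists of potentials. To marginalize a variable out of a list, they replace the members that involve it by the sum of their product over that variable, an empty product being 1. By the distributive law, this marginalizes the product of the whole list. We may therefore keep track of products alone.

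A *JT* is a tree of sets of variables, called *clusters*, in which the clusters containing any given variable form a subtree. The *separator* of an edge is the intersection of its two ends. It is exactly the set of variables common to the two sides of the edge. We allow one cluster to be contained in another.

We need only the following features of an MSBN. Agent $A_i$ has a set of variables $N_i$ and a list of tables whose product is a potential $B_i$ on $N_i$. The sets $N_i$ are the clusters of a JT, the *hypertree*, whose separators are called *d-sepsets*. The *joint system potential* is $B=\prod_iB_i$. Observations may be included as further tables.

Both methods send one message in each direction along each edge of the hypertree, in an inward pass followed by an outward pass. The message from $A_i$ to $A_j$ consists of one list for each of several subsets of the d-sepset, called *linkages*. Let $M_{i\to j}$ be the product of all potentials in these lists. The sender computes the message after hearing from all its other neighbors, using their messages and its own tables. Writing $k\sim i$ for adjacency, these inputs have product

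$$F_{i\to j}=B_i\prod_{k\sim i,\ k\ne j}M_{k\to i}.$$

In the local structure used for this computation, each table is placed in exactly one cluster containing its variables. Likewise, the list of each incoming linkage is placed in exactly one cluster containing that linkage. Hence the potentials placed in the structure multiply to $F_{i\to j}$.

*Definition 1:* Communication is *exact* if, when it ends, every agent $A_i$ satisfies

$$B_i\prod_{k\sim i}M_{k\to i}=B^{\downarrow N_i}. \tag{2}$$

This is the conclusion of Theorems 2 and 3 of [9]. The latter allows a positive constant factor, which under our conventions is 1.

## III. LAZY PROPAGATION AS TREE REDUCTION

Say that a JT *carries* $F$ if each cluster $C$ has a potential $\phi_C$ on $C$ and $F=\prod_C\phi_C$.

For example, let the chain $\{a,b,e\}-\{b,c,f\}-\{c,f,g\}$ have potentials $\phi_1,\phi_2,\phi_3$. Sum out $g$, absorb the last cluster into the middle one, and sum out $e$ and $f$. What remains is the chain $\{a,b\}-\{b,c\}$ with potentials $\sum_e\phi_1$ and $\sum_f(\phi_2\sum_g\phi_3)$. It carries the marginal on $\{a,b,c\}$. The general operations are as follows.

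*Definition 2:* A *reduction* is a sequence of moves of two kinds.

- *Drop:* delete from a cluster $C$ a variable that lies in no other cluster, and sum $\phi_C$ over it.
- *Merge:* for adjacent clusters $C\subseteq D$, contract their edge to the single cluster $D$, with potential $\phi_C\phi_D$.

In a rooted JT, let $Z_C$ be the separator between a nonroot cluster $C$ and its parent, and write $D\to C$ when $D$ is a child of $C$. Proposition 1 says that reduction computes marginals, that message passing is a reduction, and that quotients reverse it.

*Proposition 1:* Let a JT carry $F$, and choose any cluster $R$ as its root.

(a) Every reduction yields a JT that carries the marginal of $F$ on the remaining variables.

(b) Suppose that for every $C\neq R$,

$$m_C=\Big(\phi_C\prod_{D\to C}m_D\Big)^{\downarrow Z_C}. \tag{3}$$

Then $\phi_R\prod_{D\to R}m_D=F^{\downarrow R}$.

(c) For every $C\ne R$, let $q_C$ be a potential on $C$ that equals $F^{\downarrow C}/F^{\downarrow Z_C}$ wherever the denominator is positive. Then $F=F^{\downarrow R}\prod_{C\neq R}q_C$.

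*Proof:* (a) Both moves keep the clusters containing each remaining variable connected. A merge leaves the product unchanged. A drop sums the product over the dropped variable, since no other factor involves it.

(b) To *prune* a nonroot leaf $C$, drop the variables of $C\setminus Z_C$ and merge the remainder into the parent. This multiplies the parent's potential by the marginal of the leaf's potential on $Z_C$. Prune all nonroot clusters, children before parents. By (3), each $C$ in turn hands $m_C$ to its parent. Only $R$ remains, with potential $\phi_R\prod_{D\to R}m_D$, and (a) applies.

(c) Use induction on the number of clusters, the case of one cluster being trivial. Take a nonroot leaf $C$, put $Z=Z_C$, and write $F=\phi_C\,g$, where $g$ is on the union $W$ of the other clusters. Since $C\cap W=Z$, equation (1) gives

$$F^{\downarrow W}=\phi_C^{\downarrow Z}\,g,\qquad F^{\downarrow C}=\phi_C\,g^{\downarrow Z},\qquad F^{\downarrow Z}=\phi_C^{\downarrow Z}\,g^{\downarrow Z}.$$

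Where $F^{\downarrow Z}>0$, we have $q_C=\phi_C/\phi_C^{\downarrow Z}$, and so $F=q_CF^{\downarrow W}$. Where $F^{\downarrow Z}=0$, nonnegativity forces $F=F^{\downarrow W}=0$, and the same equation holds. Pruning $C$ leaves a JT carrying $F^{\downarrow W}$, which has the same marginals as $F$ on subsets of $W$. The induction hypothesis for this JT completes the proof. $\square$

In lazy propagation, a cluster prepares a message to a neighbor by joining its own list with those received from its other neighbors and marginalizing to the separator. In terms of products, this is (3). A *collect* at $R$ sends all messages directed toward $R$, from the leaves inward. By (b), the lists then held by $R$, including those received, have product $F^{\downarrow R}$. A *full propagation* adds the outward messages, after which this is true of every cluster.

Part (b) also applies to the hypertree, which carries $B$. Taking each $N_i$ in turn as the root, we see that **communication is exact provided that**

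$$M_{i\to j}=F_{i\to j}^{\downarrow N_i\cap N_j}\quad\text{for all adjacent } A_i, A_j. \tag{4}$$

It remains to check (4) for a single message. Fix a sender $A_i$ and a receiver $A_j$, and abbreviate $N=N_i$, $I=N_i\cap N_j$ and $F=F_{i\to j}$.

## IV. LAZY INFERENCE WITH DOUBLE-LINKED JUNCTION FOREST

### A. Run Time Structure and Message Computation

In a DLJF, the linkages are the maximal cliques of a graph on $I$, so none contains another. The sender computes its message in a *message junction forest* [9, Algorithm 8]. If $I$ is the only linkage, this forest is a single JT over $N$ with a cluster containing $I$. Otherwise it is obtained from a JT $T'$ over $N$ that has $I$ as a cluster:

1. Delete the cluster $I$, which splits $T'$ into branches. Add each linkage as a new cluster.
2. In each branch, take the cluster $C$ that was adjacent to $I$, and join it to one linkage $Q\supseteq C\cap I$.
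3. If a linkage is contained in a cluster joined to it, merge it into one such cluster.

The result has one tree $K_Q$ for each linkage $Q$. Any cluster of the forest containing $Q$ may be chosen as the sending *host* of $Q$.

*Algorithm 1 (DLJF message [9]):* For each linkage $Q$, collect at its host, marginalize the host's joined lists to $Q$, and send the result.

*Remark:* In [9], step 3 is worded as removal of the linkage. When several branches select the same linkage, the containing cluster must take its place, as it does in a merge. This agrees with [8, Section 7], where every tree has a host. The reading is necessary. For instance, if the branches $\{x,a\}$ and $\{a,y\}$ were left unconnected after removal of the linkage $\{a\}$, the tables of one would never reach the host.

### B. Soundness

The trees sum over disjoint sets of variables, so their results can simply be multiplied.

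*Theorem 1 ([9, Theorem 2]):* In a DLJF with message forests as above, lazy communication is exact.

*Proof:* Let $V_Q$ be the set of variables in $K_Q$. Since $T'$ is a JT, a branch shares with the rest of $T'$ only the variables of its separator $C\cap I$, and these lie in the linkage to which it is joined. Consequently each $K_Q$ is a JT, $V_Q\cap I=Q$, and each variable of $N\setminus I$ lies in exactly one $V_Q$. These facts are immediate when $I$ is the only linkage. As no other linkage contains $Q$, the host of $Q$ lies in $K_Q$.

Let $K_Q$ carry $F_Q$, so that $F=\prod_QF_Q$. By Proposition 1(b), the list sent over $Q$ has product $\sum_{V_Q\setminus I}F_Q$. The variables summed here occur in no other tree. Hence

$$M_{i\to j}=\prod_Q\ \sum_{V_Q\setminus I}F_Q=\sum_{N\setminus I}\ \prod_QF_Q=F^{\downarrow I},$$

which is (4). $\square$

## V. LAZY INFERENCE WITH LINKED JUNCTION FOREST

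### A. Run Time Structure and Message Computation

In an LJF, the sender has a single JT $T$ over $N$. Its *linkage tree* $L$ is, by definition [6], [7], a tree over $I$ obtained from $T$ by the moves of Definition 2, applied to the clusters alone. In the example of Section III, $\{a,b\}-\{b,c\}$ is the linkage tree for $I=\{a,b,c\}$. The clusters of $L$ are the linkages, and each has a *host* in $T$ that contains it. One linkage $R$ is chosen as the root.

The *lazy division* of a list $\alpha$ by a list $\gamma$ first cancels common members in pairs. It then removes each remaining $f$ from $\gamma$ in turn, replacing the members of $\alpha$ that share a variable with $f$ by their product divided by $f$. The result is the final list $\alpha$. Division by zero may return any finite nonnegative value, such as 0. At a configuration where $\prod\gamma>0$, every step preserves the ratio $\prod\alpha/\prod\gamma$. The product of the result therefore equals the original ratio there.

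*Algorithm 2 (LJF message [9]):*

1. Perform a full propagation in $T$, leaving out any message from the receiver.
2. For each linkage $Q$, marginalize its host's joined lists to $Q$, obtaining $\alpha_Q$.
3. For each $Q\ne R$, with parent $P$ in $L$, marginalize $\alpha_P$ to $Z_Q$, obtaining $\gamma_Q$.
4. Send $\alpha_R$ over $R$. Over each other linkage $Q$, send the lazy division of $\alpha_Q$ by $\gamma_Q$.

### B. Soundness

Each part of Proposition 1 now supplies one step.

*Theorem 2 ([9, Theorem 3]):* In an LJF, lazy communication is exact.

*Proof:* The tree $T$ carries $F$. Perform the moves that define $L$ on the potentials as well as on the clusters. By Proposition 1(a), $L$ is then a JT carrying $H=F^{\downarrow I}$.

By Proposition 1(b), applied to $T$ with the host of $Q$ as root, $\prod\alpha_Q=F^{\downarrow Q}=H^{\downarrow Q}$ for every linkage $Q$. Hence $\prod\gamma_Q=H^{\downarrow Z_Q}$ for $Q\neq R$. The list sent over $R$ thus has product $H^{\downarrow R}$. The list sent over any other $Q$ has product $H^{\downarrow Q}/H^{\downarrow Z_Q}$ wherever the denominator is positive.

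By Proposition 1(c), applied to $L$, these products multiply to $H$. This is (4). $\square$

To answer queries, an agent places its tables and all incoming messages in a JT over $N_i$. This is its inference JT in a DLJF, and its only JT in an LJF. The next statement includes Corollary 1 of [9].

*Corollary 1:* After communication by either method, followed by a full propagation in this JT, the lists held by any cluster $C$ have product $B^{\downarrow C}$.

*Proof:* By (2), the JT carries $B^{\downarrow N_i}$. Apply Proposition 1(b) with root $C$. $\square$

When the tables include observations of positive joint probability, normalizing this product gives the posterior distribution on $C$.

## VI. COMPARISON WITH EARLIER PROOFS

For the DLJF, the proof in [9] seeks equality between two *lists*: the one an agent sends, and the one that lazy propagation on the hypertree would send. Lists depend on the order of marginalization, so that argument has to recover a matching order from the cooperative triangulation. Condition (4) asks only for equality of *products*, which does not depend on any order. The triangulation then plays no part in the proof.

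For the LJF, we keep the outline of [9], which treats one message and then the hypertree. The saving lies in what supports that outline.

| Step | In [9] | Here |
|---|---|---|
| Hosts hold local marginals | Cited from [3] | Proposition 1(b) |
| The d-sepset marginal factorizes on $L$ | Rests on preservation of graphical separation, cited from [7] | Proposition 1(a) and the definition of $L$ |
| The quotients multiply to that marginal | JT formula, used without discussion of zeros | Proposition 1(c), zeros included |
| Exact messages give exact beliefs | A separate induction over agents | Proposition 1(b) again |

## VII. CONCLUSION

Both exactness theorems of [9] follow from the distributive law, organized by two moves on a junction tree. The DLJF method is exact because its trees sum over disjoint variables. The LJF method is exact because its linkage tree is a reduction of the local JT, and its quotients restore what pruning removes. Neither argument uses the directed structure of the network or the normalization of its tables. The results of [9] on compilation and computational cost are separate statements, which we have not reproved.
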